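# Optimal-Advantage Statistical Query Lower Bounds for Monotone DNF under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Every monotone Boolean function of $n$ variables can be learned in polynomial time under the uniform distribution with advantage $\Omega(\log n/\sqrt n)$ over random guessing. We show that efficient Statistical Query (SQ) algorithms can do no better, up to a constant factor, even when the target is a monotone DNF formula of nearly linear size.

More precisely, there is an absolute constant $C$ such that the following holds for every constant $\eta\in(0,1]$. An SQ algorithm that learns $n^{1+\eta}$-term monotone DNF under the uniform distribution with advantage more than $C\log n/\sqrt n$ must have query count or inverse tolerance $n^{\Omega(\eta^3\log n/(\log\log n)^2)}$. Complexity $n^{O(\log n)}$ already suffices for any constant accuracy.

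Superpolynomial SQ lower bounds were previously known for depth-4 monotone formulas at advantage $n^{-o(1)}$, and for monotone DNF at accuracy $0.99$. Our proof constructs a small monotone DNF whose set of zeros imitates a low-degree Gibbs weight. It then overlaps copies of this formula along a hidden Reed–Solomon code.

## 1 Introduction

**Motivation.** Under the uniform distribution, monotonicity alone makes weak learning possible. A sequence of papers [9, 4, 1, 14] ended with the theorem of O'Donnell and Wimmer that every monotone function agrees with a constant, a single variable, or Majority on a $\frac12+\Omega(\log n/\sqrt n)$ fraction of inputs. Blum, Burch and Langford [1] had shown that polynomial-time algorithms cannot improve on this for arbitrary monotone functions. Their hard targets, however, have more terms than the learner has time steps.

It is natural to expect a larger advantage when the target is also *simple*. This raises the question studied by Dachman-Soled et al. [5] and by Feldman, Lee and Servedio [6]: how simple can a class of monotone functions be while remaining as hard to predict as the class of all monotone functions? The central case is monotone DNF. We answer the question for this class in the Statistical Query model.

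**Statistical Query learning.** In Kearns's model [8], the learner does not see examples of the target $f:\{0,1\}^n\to\{0,1\}$. It submits a function $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$ and a tolerance, and receives $\mathbf E_x[\psi(x,f(x))]$ to within that tolerance. Throughout the paper $x$ is uniform.

An algorithm has *complexity $Q$* if it makes at most $Q$ queries, each of tolerance at least $1/Q$. It may be adaptive, randomized and computationally unbounded, and it may output any hypothesis $h$. The *advantage* of $h$ is $\Pr_x[h(x)=f(x)]-\frac12$.

**Background on hardness results for monotone formulas.** Feldman, Lee and Servedio [6] proved superpolynomial SQ lower bounds for monotone formulas of size $n^{o(1)}$. At depth 3 their bound applies to accuracy $1-1/\mathrm{polylog}(n)$. By adapting O'Donnell's hardness amplification [13], at the cost of one more layer, they ruled out advantage $2^{-(\log n)^\gamma}$ at depth 4 for every $\gamma<1/2$.

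Depth 2 remained open until the recent work of Foroughmand-Araabi and Goliaei [7], who proved a superpolynomial lower bound for learning monotone DNF to accuracy $0.99$.

**Our Results: Hardness of Weakly Learning Monotone DNF.** Our main result reaches depth 2 and the optimal advantage simultaneously.

**Theorem 1.1** *There are absolute constants $C,c>0$ such that the following holds for all sufficiently large $n$ and all $\eta$ with*
$$C\,\frac{(\log\log n)^{2/3}}{(\log n)^{1/3}}\le\eta\le1 .$$
*There is a distribution over $n$-variable monotone DNF formulas with at most $n^{1+\eta}$ terms, together with a valid uniform-distribution SQ oracle for each formula, on which every algorithm of complexity*
$$Q\le n^{\,c\,\eta^3\log n/(\log\log n)^2}$$
*has advantage at most $C\log n/\sqrt n$, except with probability $1/n$.*

Each parameter is optimal or nearly so.

- The *advantage* is optimal up to a constant factor, because the candidate hypotheses of [14] can be compared using $O(n)$ statistical queries.
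- The *complexity* is optimal, for constant $\eta$, up to the factor $(\log\log n)^2$ in the exponent. The low-degree algorithm learns polynomial-size DNF to any constant accuracy with complexity $n^{O(\log n)}$ [11, 3].
- The *number of terms* can be taken to be $n^{1+o(1)}$, with complexity still $n^{(\log n)^{1-o(1)}}$. It cannot be reduced to $o(n/\log^4 n)$, by Proposition 5.2.

Thus, from polynomial complexity almost up to the complexity of strong learning, the worst-case advantage stays within a constant factor of what monotonicity alone provides. We also determine the best advantage as a function of the number of terms.

**Corollary 1.2** *Let $2^{\sqrt{\log n}\,(\log\log n)^3}\le s\le n$. The best advantage that SQ algorithms of complexity $\mathrm{poly}(n)$ can guarantee on $s$-term monotone DNF under the uniform distribution is $s^{-1/2\pm o(1)}$.*

For comparison, monotone DNF with $2^{O(\sqrt{\log n})}$ terms can be learned to any constant accuracy in polynomial time [15]. Taking $s=2^{3(\log n)^\gamma}$ with $1/2<\gamma<1$ improves the amplified lower bound of [6] from depth 4 to depth 2, and from $\gamma<1/2$ to every $\gamma<1$.

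These lower bounds are unconditional, but they concern the SQ model. They do not rule out other algorithms that use random examples.

The proof has three steps. We first construct a small monotone DNF $g$ that is rarely satisfied, and a polynomial $\varphi$ of small degree $r$. They have the property that $(1-g)e^{\varphi}$ has essentially the same Fourier coefficients as the constant $1$ up to a level $D\gg r$. In this sense $1-g$ imitates the Gibbs weight $e^{-\varphi}$.

Next we arrange variables in a table and take the OR of overlapping copies of $g$, one on each codeword of a Reed–Solomon code of dimension $r$. The Gibbs weights multiply, so their exponents add. By $r$-wise independence, the sum depends only on the number of ones in each row. Secretly permuting the rows' entries therefore hides the code. Finally, an OR of independent tables produces a nearly balanced target without increasing the depth.

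**Relation to previous work.** The closest work is [7], and we use several of its ideas. These are gates formed from a rare "trigger" and a "pool" of terms, mixtures of pools with prescribed Taylor coefficients, calibration by paired groups of gates and the Poincaré–Miranda theorem, and hiding by a random permutation.

In [7] the gadgets are on disjoint variables and imitate a *product* distribution. To achieve this, the pools are made wider than the triggers. For a lower bound of $B^{\Omega(j)}$, the formulas have $B^{1+o(1)}$ relevant variables and the bound on their size is $B^{O(\log j)}$. As $j$ grows, this size bound exceeds every fixed polynomial in the number of relevant variables. So that analysis does not yield superpolynomial hardness at an advantage that is inverse polynomial in the size.

The new ingredients here are the Gibbs weight and the overlapping copies. Allowing $\varphi$ to have degree $r>1$ lets the pools be much *narrower* than the triggers, which is the source of the nearly linear size. It also creates visible $r$-wise correlations, and the code removes these exactly. The set system is the one used by Nisan and Wigderson [12].

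Dachman-Soled et al. [5] obtained hardness at advantage $n^{-1/2+o(1)}$ against all polynomial-time learners. Their result is for monotone functions computed by polynomial-size circuits, and it relies on cryptographic assumptions.

**Organization.** Section 2 gives the criterion we use for SQ hardness. Section 3 constructs the formula $g$. Section 4 hides its copies and proves an amplification lemma. Section 5 proves Theorem 1.1 and Corollary 1.2.

## 2 The Statistical Query Model and Visibility

Logarithms are base 2. Inner products and norms are taken under the uniform distribution. We write $x^A=\prod_{i\in A}x_i$, $\chi_A(x)=\prod_{i\in A}(2x_i-1)$ and $\widehat H(A)=\langle H,\chi_A\rangle$. The number of ones in $x$ is $|x|$.

**Definition 2.1** *The* visibility *of a random real-valued function $H$ on the cube is*
$$\mathrm{vis}(H)=\sup_{\psi}\ \mathbf E_H\,|\langle\psi,H\rangle|,$$
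*where $\psi$ ranges over fixed functions with values in $[-1,1]$.*

Visibility satisfies the triangle inequality and is at most $\mathbf E\|H\|_1$. It is unchanged by adding irrelevant variables. For a fixed function $W$ we have $\mathrm{vis}(WH)\le\|W\|_\infty\,\mathrm{vis}(H)$.

The following is the standard adversary argument for SQ lower bounds (cf. [8, 2, 7]).

**Lemma 2.2** *Let $f$ be a random $\{0,1\}$-valued function, and let $W$ be a fixed real-valued function with $\mathrm{vis}(1-f-W)\le\epsilon$. There is a valid oracle against which every algorithm of complexity $Q$ has advantage at most $\|W-\frac12\|_1+1/Q$, except with probability $2Q(Q+1)\epsilon$.*

**Proof:** The true value of a query $\psi$ is
$$\mathbf E[\psi(x,1)]+\langle\psi(\cdot,0)-\psi(\cdot,1),\,1-f\rangle .$$
Define its *reference value* by replacing $1-f$ with $W$. The oracle returns the reference value if it is within $1/Q$ of the true value, and returns the true value otherwise.

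Fix the algorithm's coins and run it on reference values. This gives at most $Q$ queries and a hypothesis $h$, none of which depends on $f$. Append the query $\psi(x,y)=\mathbf 1[h(x)=y]$. By Markov's inequality and a union bound, all these queries have true values within $1/Q$ of their reference values, except with probability $2Q(Q+1)\epsilon$.

In that event the actual run also outputs $h$. The reference value of the appended query is
$$\tfrac12+\langle1-2h,\,W-\tfrac12\rangle\le\tfrac12+\|W-\tfrac12\|_1 .\qquad\square$$

## 3 A Monotone DNF That Imitates a Gibbs Weight

**Notation and Terminology.** Let $L=\lceil\log n\rceil$, with $n$ sufficiently large. The construction has one free parameter, an even integer $w$ with
$$15(L\log L)^{2/3}\le w\le L/C_0 .\tag{1}$$
All constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We take the constant $C_0$ large enough that every quantity written below as $2^{O(w)}$ is at most $2^{L/20}$. Set
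$$\ell=L^4,\qquad D=\Big\lfloor\frac{w}{\log L}\Big\rfloor,\qquad r=\Big\lceil\frac{60L\ln(2L)}{w}\Big\rceil,\qquad\kappa=2^{-L/3}.$$
It follows from (1) that
$$\ell^D\le2^{4w},\qquad r\le\frac{50L\log L}{w},\qquad r\log L=o(w),\qquad D/r\to\infty .\tag{2}$$

For $x\in\{0,1\}^\ell$ let $\rho=\rho(x)=2|x|/\ell$. Given an integer $t\in[L/2,2L]$, let $P$ be the degree-$r$ Taylor polynomial of $\rho^t+\rho^{t+w/2}$ at $\rho=1$:
$$P(1+z)=\sum_{k=0}^r\left[\binom tk+\binom{t+w/2}{k}\right]z^k .$$
Since $|\rho-1|\le1$ and $t+w/2\le3L$, we have $|P(\rho(x))|\le2(3L+1)^r\le2^{w}$ for all $x$.

**Theorem 3.1** *There is a number $\Gamma$ with $1\le\Gamma\le2^{O(w)}$, depending only on $L$ and $w$, with the following property. For every integer $t\in[L/2,2L]$ there is a monotone DNF $g$ on $\ell$ variables, with $2^{O(w)}$ terms, such that the functions*
$$\varphi(x)=\Gamma\,2^{-t}P(\rho(x))\qquad\text{and}\qquad Y=(1-g)e^{\varphi}-1$$
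*satisfy $\|\varphi\|_\infty\le\kappa$ and $|\widehat Y(A)|\le2^{-\ell/2}$ for all $|A|\le D$.*

We prove an approximation lemma in one variable, use it to build random gates with prescribed expectations, and then combine these gates into $g$.

### 3.1 Approximation by logistic functions

For $j=1,\dots,L$ let $\theta_j=(2j-1)\pi/(2L)$, and define
$$\lambda_j=\tan^2(\theta_j/2),\qquad v_j(u)=\frac{\lambda_je^u}{1+\lambda_je^u},\qquad a_j=\frac1{L\sin^2(\theta_j/2)} .$$
Also let $v_0(u)=1$ and $a_0=1$. Both $\sin(\theta_j/2)$ and $\cos(\theta_j/2)$ are at least $1/(2L)$. Hence $\lambda_j\le4L^2$ and $1/L\le a_j\le4L$.

Part (i) of the next lemma is a classical rational approximation of the square root. Part (ii) says that a small analytic perturbation of the target can be absorbed by a small change in the weights.

**Lemma 3.2**

*(i) For all $u\in[-1,1]$ we have $\big|\sum_{j=0}^La_jv_j(u)-1-e^{u/2}\big|\le2^{-L}$.*

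*(ii) Let $R$ be an entire function, real on the real line, with $|R(u)|\le\epsilon$ for all complex $|u|\le2\ln(2L)$. There are reals $b_0,\dots,b_L$ with $|b_j|\le4L^2\epsilon$ such that $\big|\sum_{j=0}^Lb_jv_j(u)-R(u)\big|\le\epsilon2^{-L}$ for all $u\in[-1,1]$.*

**Proof:** Substitute $\zeta=\tanh(u/4)$, so that $e^{u/2}=(1+\zeta)/(1-\zeta)$. For $u\in[-1,1]$ we have $|\zeta|\le1/4$. For $j\ge1$, direct calculation gives
$$v_j=\sin^2\frac{\theta_j}2+\frac{\zeta\sin^2\theta_j}{1-2\zeta\cos\theta_j+\zeta^2}
=\sin^2\frac{\theta_j}2+\sin\theta_j\sum_{k\ge1}\sin(k\theta_j)\,\zeta^k .\tag{3}$$
We will also use
$$\sum_{j=1}^L\cos(k\theta_j)=0\qquad(1\le k\le2L-1).\tag{4}$$

For (i), the constant coefficient of $\sum_{j\ge1}a_jv_j$ is $1$. Note that $a_j\sin\theta_j=\frac2L\cot(\theta_j/2)$ and
$$\cot(\theta/2)\sin(k\theta)=1+2\sum_{i=1}^{k-1}\cos(i\theta)+\cos(k\theta).$$
By (4), the coefficient of $\zeta^k$ is therefore $2$ for $1\le k<L$. These are the coefficients of $e^{u/2}=1+2\sum_{k\ge1}\zeta^k$. The terms with $k\ge L$ contribute $O(L^24^{-L})\le2^{-L}$.

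For (ii), the function $u=2\ln\frac{1+\zeta}{1-\zeta}$ has nonnegative Taylor coefficients. Hence $|u|\le2\ln(2L)$ on the disc $|\zeta|\le1-1/L$. Write $R=\sum_kR_k\zeta^k$. Cauchy's estimate gives $|R_k|\le\epsilon(1-1/L)^{-k}$, which is at most $3\epsilon$ for $k<L$. Set
$$b_j=\frac2L\sum_{k=1}^{L-1}R_k\frac{\sin(k\theta_j)}{\sin\theta_j}\quad(j\ge1),\qquad b_0=R_0-\sum_{j\ge1}b_j\sin^2\frac{\theta_j}2 .$$
Since $|\sin k\theta|\le k|\sin\theta|$, we have $|b_j|\le3L\epsilon$ for $j\ge1$, and so $|b_0|\le4L^2\epsilon$.

By (4), $\sum_j\sin(k\theta_j)\sin(k'\theta_j)=\frac L2\mathbf 1[k=k']$ for $1\le k,k'<L$. So by (3), the series $\sum_jb_jv_j$ and $R$ agree in all coefficients below $\zeta^L$. For $|\zeta|\le1/4$, the remaining terms contribute $\epsilon\cdot O(3^{-L}+L^24^{-L})\le\epsilon2^{-L}$. $\square$

### 3.2 Random gates

A *random term of length $k$* is the AND of $k$ variables drawn independently and uniformly from $x_1,\dots,x_\ell$. It accepts a fixed $x$ with probability $(\rho/2)^k$. A *trigger* is a random term of length $t$.

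For $j\ge1$, a *pool of type $j$* is an OR of independent random terms of length $w$. The number of terms is geometrically distributed on $\{0,1,2,\dots\}$ with mean $\lambda_j2^w$. Such a pool rejects $x$ with probability $1/(1+\lambda_j\rho^w)$. A pool of type $0$ is the constant $1$. Thus a pool of type $j$ accepts $x\ne0$ with probability $v_j(u)$, where
$$u=w\ln\rho .$$

A *gate* is generated by drawing a trigger, and then either ANDing it with a pool or discarding it. A discarded gate is the constant $0$.

Put $Z=10L^2$ and $\beta=\big(16L^3(2\ell)^De^r\big)^{-1}$. By (2), $1/\beta=2^{O(w)}$.

**Lemma 3.3** *For every $A\subseteq[\ell]$ with $|A|\le D$ and each sign $\pm$, there is a distribution $\mathcal D_{A,\pm}$ over gates $\gamma$ such that*
$$\mathbf E_\gamma[\gamma(x)]=\frac{2^{-t}}Z\Big(P(\rho(x))\pm\beta\chi_A(x)+\mathrm{err}(x)\Big),\qquad\|\mathrm{err}\|_1\le10\cdot2^{-L}.$$

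**Proof:** Consider the entire functions
$$R^*(u)=e^{-tu/w}P(e^{u/w})-1-e^{u/2},\qquad R^{(k)}(u)=e^{-(t-k)u/w}\quad(0\le k\le D).$$
Let $M=2\ln(2L)$ and $X=6LM/w$. Then $r\ge5X$ and $X\ge6M$.

For complex $|u|\le M$ we have $|R^{(k)}(u)|\le e^{X/3}\le e^r$ and $|e^{u/w}-1|\le2M/w$. Bounding the Taylor terms omitted from $P$ gives
$$|R^*(u)|\le e^{X/3}\cdot2\sum_{k>r}\frac{X^k}{k!}\le2e^{X/3+eX-r}\le2e^{-X}\le2(2L)^{-12}.$$
Lemma 3.2(ii) now supplies weights $b_j^*$ for $R^*$ and $b_j^{(k)}$ for $R^{(k)}$, with $|b_j^*|\le1/(4L)$ and $|b_j^{(k)}|\le4L^2e^r$.

Draw the indices $i_1,\dots,i_t$ of the trigger. For $S\subseteq A$, let $\mathbf 1_S$ indicate that $i_1,\dots,i_{|S|}$ lists $S$ in increasing order. Attach a fresh pool of type $j$ with probability
$$\frac1Z\Big(a_j+b_j^*\pm\beta\sum_{S\subseteq A}(-1)^{|A\setminus S|}\,\ell^{|S|}\,\mathbf 1_S\,b_j^{(|S|)}\Big),$$
and discard the gate with the remaining probability. The last summand has absolute value at most $1/(4L)$, by the choice of $\beta$. So each parenthesis lies in $[0,5L]$, and these $L+1$ probabilities sum to at most $1$.

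For fixed $x$, the expectation of $\ell^{|S|}\mathbf 1_S\,x_{i_1}\cdots x_{i_t}$ is $2^{-t}2^{|S|}x^S\rho^{t-|S|}$. Hence for $x\neq0$, the quantity $Z2^t\,\mathbf E_\gamma[\gamma(x)]$ equals
$$\rho^t\sum_j(a_j+b_j^*)v_j(u)\ \pm\ \beta\sum_{S\subseteq A}(-1)^{|A\setminus S|}\,2^{|S|}x^S\cdot\rho^{t-|S|}\sum_jb_j^{(|S|)}v_j(u).$$

Suppose that $|\rho-1|\le1/(2L)$. Then $|u|\le1$, and all powers of $\rho$ in this expression are at most $e$. By Lemma 3.2, the first summand is within $2e\,2^{-L}$ of $P(\rho)$. Each factor $\rho^{t-|S|}\sum_jb_j^{(|S|)}v_j(u)$ is within $e^{r+1}2^{-L}$ of $1$. Since
$$\chi_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}2^{|S|}x^S\qquad\text{and}\qquad\beta3^De^r\le1,$$
we get $|\mathrm{err}(x)|\le9\cdot2^{-L}$.

By Hoeffding's inequality, the other inputs have probability at most $2e^{-L^2/8}$. On them we use the trivial bound $|\mathrm{err}(x)|\le2^{O(L)}$. $\square$

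### 3.3 Proof of Theorem 3.1

We use the Poincaré–Miranda theorem (see [10]). It states that a continuous map $[0,1]^d\to\mathbb R^d$ has a zero if, for every $i$, its $i$-th coordinate is positive on the face $\omega_i=0$ and negative on the face $\omega_i=1$.

Let $\mathcal A=\{A\subseteq[\ell]:|A|\le D\}$ and $d=|\mathcal A|$. Set
$$N=\lceil(Ld^2Z/\beta)^2\rceil,\qquad\alpha=N2^{-t}/Z,\qquad\Gamma=dN/Z .$$
The numbers $d$, $N$ and $\Gamma$ are $2^{O(w)}$ and do not depend on $t$. We have $\varphi=d\alpha P(\rho)$, so $\|\varphi\|_\infty\le2^{O(w)}2^{-t}\le\kappa$.

*A continuous family.* For each pair $(A,\pm)$, draw a list of $N$ gates from $\mathcal D_{A,\pm}$, all independently. Let $\mathrm{num}(x)$ be the integer with binary expansion $x$. For real $a$, define
$$\Theta_a(x)=\min\big\{1,\ \max\{0,\ a2^\ell-(2^\ell-1-\mathrm{num}(x))\}\big\}.$$
This function is $0$ for $a\le0$ and $1$ for $a\ge1$. If $a2^\ell$ is an integer, it tests whether $\mathrm{num}(x)$ is at least a fixed number, and so it is a monotone DNF with at most $\ell+1$ terms.

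For real $y\in[0,N]$, the *first $y$ gates* of a list $\gamma_1,\dots,\gamma_N$ will mean the functions $\Theta_{y-i+1}\gamma_i$ for $i\in[N]$. Given $\omega\in[0,1]^{\mathcal A}$, take the first $\omega_AN$ gates of list $(A,+)$ and the first $(1-\omega_A)N$ gates of list $(A,-)$, for every $A$. Denoting the resulting $[0,1]$-valued functions by $\tilde\gamma$, put
$$S_\omega=\sum\tilde\gamma,\qquad g_\omega=1-\prod(1-\tilde\gamma),\qquad Y_\omega=(1-g_\omega)e^\varphi-1 .$$
These depend continuously on $\omega$. We claim that, over the choice of the lists,
$$\mathbf E\Big[\sup_\omega\max_{A\in\mathcal A}\big|\widehat{Y_\omega}(A)+\alpha\beta(2\omega_A-1)\big|\Big]=o(\alpha\beta).\tag{5}$$

*Moments of triggers.* Let $\hat p$ be the average of $\ell$ independent bits of mean $p\in\{\frac12,\frac14\}$. For $k\le4L$, Hoeffding's lemma gives
$$\mathbf E(\hat p/p)^k\le\mathbf E\,e^{k(\hat p-p)/p}\le e^{k^2/(8\ell p^2)}\le2 .$$
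Thus independent triggers $T,T'$ satisfy
$$\mathbf E\|T\|_1\le2\cdot2^{-t},\qquad\mathbf E\|TT'\|_1\le2\cdot4^{-t},\qquad\mathbf E\|T\|_1^2\le2\cdot4^{-t}.\tag{6}$$
The last bound holds because $\mathbf E\|T\|_1^2=\mathbf E_{x,x'}(|x\wedge x'|/\ell)^t$.

*The linear part.* Fix a list and a set $A'\in\mathcal A$. A gate $\gamma$ with trigger $T$ has $|\widehat\gamma(A')|\le\|T\|_1$. The $A'$-coefficient of the sum of the first $y$ gates therefore differs from $y\,\mathbf E\widehat\gamma(A')$ by at most
$$\max_{k\le N}\Big|\sum_{i\le k}\big(\widehat{\gamma_i}(A')-\mathbf E\widehat\gamma(A')\big)\Big|+\max_{i\le N}\|T_i\|_1+\mathbf E\|T\|_1 .$$
This bound does not depend on $y$. By Doob's $L^2$ maximal inequality and (6), its expectation is $O(\sqrt N\,2^{-t})$.

Sum over the $2d$ lists and the $d$ choices of $A'$, and apply Lemma 3.3. We obtain
$$\mathbf E\Big[\sup_\omega\max_{A\in\mathcal A}\big|\widehat{S_\omega}(A)-\widehat\varphi(A)-\alpha\beta(2\omega_A-1)\big|\Big]\le O(d^2\sqrt N\,2^{-t})+10d\alpha2^{-L}.$$
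The first term is $O(\alpha\beta/L)$ by the choice of $N$. The second is $\alpha\beta\,2^{O(w)}2^{-L}$.

*The nonlinear part.* We have the identity
$$Y_\omega-(\varphi-S_\omega)=(S_\omega-g_\omega)+(e^\varphi-1-\varphi)-g_\omega(e^\varphi-1).$$
For every $\omega$, the three terms on the right are bounded pointwise in absolute value by $\sum TT'$, $\|\varphi\|_\infty^2$ and $2\|\varphi\|_\infty\sum T$, respectively. Here the first sum is over the triggers of pairs of distinct gates, and the last is over the triggers of all $2dN$ gates. By (6), these bounds have expected $L_1$ norm at most $2^{O(w)}4^{-t}$. This is $o(\alpha\beta)$ because $t\ge L/2$, and (5) follows.

*Choosing the formula.* The expected total number of terms in the lists is at most $2dN\cdot4L^22^w=2^{O(w)}$. By Markov's inequality, we can fix lists with $2^{O(w)}$ terms for which the supremum in (5) is less than $\alpha\beta$.

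Then $\widehat{Y_\omega}(A)$ is positive when $\omega_A=0$ and negative when $\omega_A=1$. The Poincaré–Miranda theorem gives an $\omega$ with $\widehat{Y_\omega}(A)=0$ for all $A\in\mathcal A$.

Round each $\omega_AN$ down to a multiple of $2^{-\ell}$, and let $g$ be the resulting function. It is a monotone DNF with $2^{O(w)}$ terms. Rounding affects each list at no more than one input, so $Y_\omega$ changes at no more than $2d$ inputs, each time by at most $2$. Hence $|\widehat Y(A)|\le4d\,2^{-\ell}\le2^{-\ell/2}$ for all $A\in\mathcal A$. $\square$

We record some consequences. Since $g$ is Boolean, $0\le1+Y\le e^\kappa$. Also $\mathbf E[ge^\varphi]=\mathbf E[e^\varphi-1]-\widehat Y(\emptyset)$ and $|Y|\le|e^\varphi-1|+ge^\varphi$. Therefore
$$\|Y\|_\infty\le1\qquad\text{and}\qquad\|Y\|_1\le3\kappa .\tag{7}$$

## 4 Hiding and Hardness Amplification at Depth 2

### 4.1 Overlapping copies along a code

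Let $q=2^{\lceil w/r\rceil}$. By (1) and (2), $q^r\le2^{2w}$ and $\log q\ge L^{1/3}$. In particular, $q$ exceeds every fixed power of $L$.

Identify $[\ell]$ with a subset of $\mathbb F_q$. Arrange $m=\ell q$ variables $x_{i,a}$ in a table with rows $i\in[\ell]$ and columns $a\in\mathbb F_q$. Each of the $q^r$ polynomials $p$ over $\mathbb F_q$ of degree less than $r$ defines a *block*
$$x_p=(x_{i,p(i)})_{i\in[\ell]} .$$
Two distinct blocks share fewer than $r$ variables. With $g$, $\varphi$ and $Y$ as in Theorem 3.1, define
$$G(x)=\bigvee_pg(x_p),\qquad\Phi(x)=\sum_p\varphi(x_p),\qquad Y_p(x)=Y(x_p).$$
Then $G$ is a monotone DNF with $2^{O(w)}$ terms, $\|\Phi\|_\infty\le q^r\kappa=o(1)$, and
$$1-G=e^{-\Phi}\prod_p(1+Y_p).\tag{8}$$

**Lemma 4.1** *Let $z_i=\frac1q\sum_a(2x_{i,a}-1)$. Then*
$$\Phi=q^r\sum_{|A|\le r}\widehat\varphi(A)\prod_{i\in A}z_i .$$
*In particular, $\Phi$ is invariant under permuting the entries within each row.*

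**Proof:** The function $\varphi$ has Fourier degree at most $r$. For $|A|\le r$ and uniformly random $p$, the values $(p(i))_{i\in A}$ are independent and uniform. So the average of $\chi_A(x_p)$ over $p$ is $\prod_{i\in A}z_i$. $\square$

Let $\sigma$ permute the entries of each row uniformly at random, independently for different rows. For a function $H$ on the table, write $H^\sigma(x)=H(\sigma x)$.

**Theorem 4.2** $\ \mathrm{vis}\big(1-G^\sigma-e^{-\Phi}\big)\le2^{-w^3/(600L\log^2L)}$.

**Proof:** By (8), Lemma 4.1 and the bound $\|e^{-\Phi}\|_\infty\le2$, the left side is at most
$$2\,\mathrm{vis}\Big(\prod_p(1+Y_p^\sigma)-1\Big).$$
Let $J=\lfloor D/(10r)\rfloor$, which is positive by (2). Order the blocks, and write $Y_I=\prod_{p\in I}Y_p$. Expand the product and group the sets of size greater than $J$ by their first $J+1$ elements:
$$\prod_p(1+Y_p)-1=\sum_{1\le|I|\le J}Y_I+\sum_{|I|=J+1}Y_I\prod_{p>\max I}(1+Y_p).\tag{9}$$

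*Many blocks.* Let $|I|=J+1$. Each block of $I$ shares at most $Jr\le D$ variables with the other blocks of $I$. Condition on all the shared variables. The $Y_p$ with $p\in I$ become independent, and by (7) each has conditional expected absolute value at most $2^D\cdot3\kappa$.

The trailing product in (9) lies between $0$ and $e^{\kappa q^r}\le2$. Hence the second sum in (9) has $L_1$ norm at most
$$2\,(3\kappa\,2^Dq^r)^{J+1}\le2\cdot2^{-L(J+1)/4}\le2\cdot2^{-LD/(40r)} .\tag{10}$$

*Few blocks.* Let $\widetilde Y$ be $Y$ with its Fourier coefficients of degree at most $D$ removed. By Theorem 3.1, $\|Y-\widetilde Y\|_\infty\le2^{-\ell/3}$. Fix $I$ with $1\le|I|\le J$, and let $\widetilde Y_I=\prod_{p\in I}\widetilde Y(x_p)$. Then $\|Y_I-\widetilde Y_I\|_\infty\le2^{-\ell/4}$, and all Fourier coefficients of $\widetilde Y_I$ are at most $2$ in absolute value.

Every set $A$ in the Fourier support of $\widetilde Y_I$ is a symmetric difference of sets of size greater than $D$, one from each block of $I$. At most $Jr$ elements of the first of these sets can cancel, so $|A|\ge0.9D$.

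Moreover, $A$ lies in the union of the blocks of $I$. This union has at most $J\ell$ elements, and at most $J$ in each row. If $A$ has $k_i$ elements in row $i$, its orbit under the permutations $\sigma$ has size
$$\prod_i\binom q{k_i}\ge(q/J)^{|A|}.$$
The Cauchy–Schwarz inequality and Parseval's identity now give $\mathrm{vis}(\chi_A^\sigma)\le(J/q)^{|A|/2}$. Since $J^{3/2}\ell\le q^{1/6}$,
$$\mathrm{vis}(\widetilde Y_I^\sigma)\le2\sum_{k\ge0.9D}(J\ell)^k(J/q)^{k/2}\le2\sum_{k\ge0.9D}q^{-k/3}\le4q^{-0.3D}.$$

There are at most $q^{rJ}\le q^{0.1D}$ choices of $I$. So after applying $\sigma$, the first sum in (9) has visibility at most
$$4q^{-D/5}+q^{0.1D}2^{-\ell/4}\le5q^{-D/5},\tag{11}$$
where we used $D\log q\le L^2=o(\ell)$.

Combine (10) and (11), using $q\ge2^{w/r}$ and $L\ge8w$. The visibility in the theorem is at most $14\cdot2^{-wD/(5r)}\le2^{-wD/(6r)}$. The stated bound follows from $D\ge w/(2\log L)$ and (2). $\square$

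### 4.2 Amplification by disjunction

The formula $G$ is rarely satisfied. We will balance it by taking an OR of independent copies, which preserves depth 2. The next lemma is a hybrid argument in the spirit of the SQ simulation in [6].

**Lemma 4.3** *Let $H_1,\dots,H_B$ be independent copies of a random $[0,1]$-valued function $H$. Let $V\ge0$ be a fixed function with $\mathbf E[V]\le1$. For disjoint sets of variables $x^1,\dots,x^B$,*
$$\mathrm{vis}\Big(\prod_bH_b(x^b)-\prod_bV(x^b)\Big)\le B\cdot\mathrm{vis}(H-V).$$

**Proof:** The difference equals
$$\sum_b\big(H_b(x^b)-V(x^b)\big)\prod_{a<b}H_a(x^a)\prod_{a>b}V(x^a).$$
Fix a test function $\psi$ and an index $b$, and condition on the $H_a$ with $a<b$. Multiply $\psi$ by the two products and average over all variables outside $x^b$. The products are nonnegative with expectation at most $1$. So the result is a $[-1,1]$-valued function of $x^b$, and it does not depend on $H_b$. The $b$-th summand therefore has visibility at most $\mathrm{vis}(H-V)$. $\square$

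## 5 Amplified Hardness for SQ Learning of Monotone DNF

It remains to choose the trigger length. Let $t$ be the integer for which
$$m/n\le q^r\,\Gamma\,2^{-t}<2m/n .$$
The numbers $m$, $q^r$ and $\Gamma$ lie between $1$ and $2^{O(w)}$, and none depends on $t$. Hence $t\in[L/2,2L]$, as Theorem 3.1 requires.

We first show that the product of the Gibbs weights is nearly constant.

**Lemma 5.1** *We have $\mathbf E[e^{-\Phi}]\le1$. Moreover, there is an integer $B\le n/m$ such that $W=\prod_{b=1}^Be^{-\Phi(x^b)}$ satisfies $\|W-\frac12\|_1=O(L/\sqrt n)$.*

**Proof:** The quantity $z=\rho-1$ is an average of $\ell$ independent uniform signs. From the definition of $P$,
$$|P(\rho)-2|\le2(e^{3L|z|}-1)\le6L|z|e^{3L|z|}.$$
We have $\mathbf E z^4\le3/\ell^2$ and $\mathbf E e^{12L|z|}\le2e^{72L^2/\ell}=O(1)$. By the Cauchy–Schwarz inequality,
$$\|P(\rho)-2\|_2=O(L/\sqrt\ell)=o(1).$$
It follows that $\delta:=\mathbf E[\Phi]$ lies between $(2-o(1))m/n$ and $(4+o(1))m/n$.

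The $z_i$ of Lemma 4.1 are independent, with mean $0$ and variance $1/q$. Therefore
$$\mathbf{Var}[\Phi]=q^{2r}\sum_{A\ne\emptyset}\widehat\varphi(A)^2q^{-|A|}\le\frac{q^{2r}}q\mathbf{Var}[\varphi]
=O\Big(\frac{m^2}{n^2}\cdot\frac{L^2}{\ell q}\Big)=O\Big(\frac{mL^2}{n^2}\Big).$$
In particular $\mathbf E[\Phi^2]=O(\delta^2)$. Since $\|\Phi\|_\infty=o(1)$, we get
$$\mu:=\mathbf E[e^{-\Phi}]=1-\delta+O(\delta^2)<1,\qquad\nu:=\mathbf{Var}[e^{-\Phi}]=O(mL^2/n^2).$$

Let $B=\lfloor\ln2/\ln(1/\mu)\rfloor$. Then $B\le n/m$. Also $\mathbf E[W]=\mu^B=\frac12+O(\delta)$, and $\delta=o(1/\sqrt n)$. Finally,
$$\mathbf{Var}[W]=(\mu^2+\nu)^B-\mu^{2B}\le(1+\nu/\mu^2)^B-1=O(L^2/n).$$
The lemma follows from $\|W-\frac12\|_1\le|\mathbf E[W]-\frac12|+\sqrt{\mathbf{Var}[W]}$. $\square$

### 5.1 Proof of Theorem 1.1

Let $w$ be the largest even integer that is at most $\eta L/C_1$, where $C_1\ge C_0$ is a sufficiently large constant. If $C$ is large enough, the hypothesis on $\eta$ implies (1).

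Take $B$ from Lemma 5.1, and form $B$ disjoint tables $x^1,\dots,x^B$ from the $n$ variables. Draw independent permutations $\sigma_1,\dots,\sigma_B$, and let
$$f(x)=\bigvee_{b=1}^BG^{\sigma_b}(x^b).$$
This is a monotone DNF with at most $n\cdot2^{O(w)}\le n^{1+\eta}$ terms.

Put $Q_0=2^{w^3/(3000L\log^2L)}$. By (1), $Q_0\ge n$. Theorem 4.2 and Lemma 4.3 give
$$\mathrm{vis}(1-f-W)\le n\,Q_0^{-5}.$$
By Lemmas 2.2 and 5.1, every algorithm of complexity at most $Q_0$ has advantage at most
$$O(L/\sqrt n)+1/Q_0=O(\log n/\sqrt n),$$
except with probability $2Q_0(Q_0+1)\,n\,Q_0^{-5}\le1/n$. Since $\log Q_0=\Omega(\eta^3\log^2n/(\log\log n)^2)$, the theorem follows. $\square$

### 5.2 The advantage as a function of the number of terms

The matching upper bound uses only standard Fourier analysis.

**Proposition 5.2** *For $s\ge2$, the class of $s$-term monotone DNF can be SQ-learned under the uniform distribution with advantage $\Omega(1/(\sqrt s\log s))$, in time and complexity $\mathrm{poly}(n,s)$.*

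**Proof:** Let $F=2f-1$. If $|\mathbf E[F]|\ge1/2$, a constant hypothesis suffices. So assume $\mathbf{Var}[F]\ge3/4$.

Deleting the terms wider than $\log(16s)$ changes $f$ on at most a $1/16$ fraction of inputs. The remaining terms use a set $U$ of at most $k=s\log(16s)$ variables. So $F$ has Fourier weight at least $1/2$ on the nonempty subsets of $U$. By monotonicity, $\widehat F(\{i\})$ equals the influence $\sum_{A\ni i}\widehat F(A)^2$. Hence $\sum_{i\in U}\widehat F(\{i\})\ge1/2$, and so $\sum_i\widehat F(\{i\})^2\ge1/(4k)$.

Estimate the $n$ degree-1 coefficients and normalize them. This gives a linear form $\Lambda=\sum_ic_i\chi_{\{i\}}$ with $\|\Lambda\|_2=1$ and $\langle F,\Lambda\rangle\ge1/(4\sqrt k)$.

Choose $T=O(\sqrt{\log s})$ sufficiently large, and let $\theta$ range over an evenly spaced grid in $[-T,T]$ with $\mathrm{poly}(s)$ points and mesh at most $1/(100k)$. By Hoeffding's inequality, the average of $T\cdot\mathrm{sign}(\Lambda-\theta)$ over the grid is within $1/(8\sqrt k)$ of $\Lambda$ in $L_1$. So some function $\mathrm{sign}(\Lambda-\theta)$ has correlation at least $1/(8T\sqrt k)$ with $F$. The algorithm tests these functions and the two constants, and outputs the best. $\square$

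**Proof of Corollary 1.2:** Proposition 5.2 gives the algorithm. For the lower bound, apply Theorem 1.1 with $\eta=1/\log\log s$ on $n'=\lfloor s^{1/(1+\eta)}\rfloor$ variables. The other $n-n'$ variables are irrelevant and do not affect visibility. The formulas have at most $s$ terms, and the advantage is at most $C\log n'/\sqrt{n'}=s^{-1/2+o(1)}$. This holds up to complexity
$$2^{\Omega(\log^2s/(\log\log s)^5)}\ge n^{\Omega(\log\log n)}.\qquad\square$$
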